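# The Strongest Normal Form in Semantic Language Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider behaviorally correct language learning from text and ask which behaviors a learner can be made to avoid at no cost in learning power. We answer this for all *local* restrictions at once. These form an infinite family that contains decisiveness, non-U-shapedness, cautiousness and the usual forms of monotonicity.

We show that every learnable class has a learner that is consistent, dual weakly monotone and *wary*: after giving up a conjecture that still explains the data, it never proposes an element of that conjecture again before seeing it. We then show that these three axioms are complete. There is one learnable class on which every learner displays, up to delays, every finite behavior that the axioms permit. Hence a local restriction preserves learning power if and only if it follows from the axioms, and a single learner can observe all such restrictions together.

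Finally, we decide for each semantic restriction studied by Kötzing, Schirneck and Seidel whether the classes learnable under it have a strongest normal form. They do, except in the monotone, decisive and non-U-shaped cases. Explanatory learning has none.

**Keywords:** behaviorally correct learning, completeness, language identification in the limit, learning restriction, normal form

## 1. Introduction

In the model of Gold (1967), a computable learner reads a *text*, an infinite listing of a computably enumerable set of natural numbers, and guesses a program for this language after each datum. A learner that has read 6, 12 and 18 might guess the multiples of 6. If nothing new arrives for a long time, it might retreat to $\{6,12,18\}$, only to resume its first guess when 24 appears.

Gold's *explanatory* criterion ($\mathbf{Ex}$) asks that the guesses converge to one correct program. The *behaviorally correct* criterion ($\mathbf{Bc}$) of Case and Lynes (1982) and Osherson and Weinstein (1982) only asks that almost all guesses be correct. It is *semantic*, since only the conjectured sets matter.

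The learner above drops a conjecture without evidence and later returns to it. Whether such behavior is ever necessary has been a central question since Osherson et al. (1982). For $\mathbf{Bc}$-learning, returning to abandoned conjectures is necessary (Fulk et al., 1994), even to correct ones (Baliga et al., 2008) and also to wrong ones (Carlucci et al., 2006). Returning to conjectures with elements outside the target is not (Carlucci et al., 2006). Each of these results concerns one particular behavior.

Results saying that some behavior can be assumed are called *normal forms*; the classical one is due to Fulk (1990). Kötzing, Schirneck and Seidel (2017) studied three normal forms for semantic learning: strong locking, consistency and (partial) set-drivenness. They wanted to understand which behaviors successful learning requires, by theorems that cover whole families of restrictions. Doskoč and Kötzing (2020, 2021, 2022) added further normal forms and mapped the relations among the standard restrictions.

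Our goal is to find *all* normal forms within a broad family of restrictions, which we call local. It turns out that they are the consequences of three axioms.

1. Every conjecture contains the data.
2. As long as a conjecture explains the data, later conjectures stay inside it.
3. If a conjecture is given up while it explains the data, none of its elements is conjectured again before it has been observed.

The first two axioms are consistency (Angluin, 1980) and dual weak monotonicity (see Lange et al., 1996). We call the third *wariness*.

We fix notation in Section 2, and define local restrictions and state the main theorem in Section 3. In Section 4 we show that the axioms can always be met. In Section 5 we show that every behavior they allow is necessary. The separations quoted above then reduce to examples with at most three elements.

In Section 6 we turn to partial set-drivenness. It cannot be combined with wariness, although each can be assumed alone. It can be combined with all normal forms that only compare whole sets. In Section 7 we determine which other learning criteria have a strongest normal form. We conclude in Section 8, and some proofs are deferred to the appendix.

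## 2. Language Learning in the Limit

Our notation follows Kötzing et al. (2017); for background see Rogers (1967) and Jain et al. (1999). The symbol $\subset$ denotes proper inclusion. $W_e$ is the $e$-th computably enumerable (c.e.) set, and $W_e^s\subseteq[0,s]$ is the part enumerated within $s$ steps. We use the same convention for all uniformly c.e. families. Recall that the Recursion Theorem provides arbitrarily large fixed points.

$\mathrm{Seq}(X)$ is the set of finite sequences over $X\cup\{\#\}$, where $\#$ is a pause. We write $\diamond$ for concatenation and $\sqsubseteq$ for the prefix relation. The *content* of a sequence is the set of numbers in it. A text for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$.

A $\mathbf G$-learner $h$ produces on $T$ the hypotheses $p(n)=h(T[n])$. It is *partially set-driven* ($\mathbf{Psd}$) if its output depends only on the content and length of its input. A *restriction* is a predicate on pairs $(p,T)$ with $p$ total. For such a pair we write
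$$D_n=\mathrm{content}(T[n]),\qquad H_n=W_{p(n)},\qquad L=\mathrm{content}(T).$$
$\mathbf{Bc}$ demands $H_n=L$ for almost all $n$, and $\mathbf{Ex}$ demands in addition that $p$ converges. Each of the following restrictions demands its condition for all $i\le j\le l$.

$$\begin{array}{ll@{\qquad}ll}
\mathbf{Cons}:& D_i\subseteq H_i & \mathbf{Caut}:& \neg(H_j\subset H_i)\\
\mathbf{SMon}:& H_i\subseteq H_j & \mathbf{Caut_{Tar}}:& \neg(L\subset H_i)\\
\mathbf{Mon}:& H_i\cap L\subseteq H_j & \mathbf{Dec}:& H_i=H_l\Rightarrow H_i=H_j\\
\mathbf{WMon}:& D_j\subseteq H_i\Rightarrow H_i\subseteq H_j & \mathbf{NU}:& H_i=H_l=L\Rightarrow H_j=L\\
\mathbf{WMon}^d:& D_j\subseteq H_i\Rightarrow H_j\subseteq H_i & \mathbf{SemWb}:& D_l\cap H_l\subseteq H_i\Rightarrow H_i=H_j\\
\mathbf{SemConv}:& D_j\subseteq H_i\Rightarrow H_i=H_j
\end{array}$$

Juxtaposition denotes conjunction. $[\mathbf{TxtG}\delta]$ is the collection of all classes $\mathcal L$ for which some computable learner satisfies $\delta$ on all texts for members of $\mathcal L$. $[\mathbf{TxtPsd}\delta]$ is defined likewise. If $\delta$ depends only on $T$ and the sets $H_n$, learners can be assumed total (Kötzing et al., 2017, Theorem 2), and we do so.

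A restriction $\delta$ is *delayable* (Kötzing and Palenta, 2016) if $\delta(p,T)$ implies $\delta(p\circ r,T')$ whenever $T$ and $T'$ have the same content, $r$ is non-decreasing and unbounded, and $\mathrm{content}(T[r(n)])\subseteq\mathrm{content}(T'[n])$ for all $n$. If $T'=T$ and $r(n)\le n$, we call $p\circ r$ a *delay* of $p$. All restrictions above except $\mathbf{Cons}$ are delayable.

A sequence $\sigma\in\mathrm{Seq}(L)$ is *locking* for $h$ on $L$ if $W_{h(\sigma\diamond\tau)}=L$ for all $\tau\in\mathrm{Seq}(L)$. If $h$ $\mathbf{Bc}$-learns $L$, then every sequence in $\mathrm{Seq}(L)$ has a locking extension (Blum and Blum, 1975; Jain et al., 1999). A learner is *strongly locking* if every text for a language it learns has a locking prefix.

## 3. Local Restrictions

A *pattern* of length $k$ consists of sets $D_1\subseteq\dots\subseteq D_k\subseteq L$ and $H_1,\dots,H_k$. Any $k$ positions $n_1<\dots<n_k$ of a pair $(p,T)$ yield a pattern, made of the data and conjectures at these positions and the target.

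A *rule* of length $k$ is a statement about such patterns of the form
$$\text{if all premises hold, then }\ \forall x_1,\dots,x_m\in\mathbb N\colon\psi .$$
Here $\psi$ is any propositional combination of statements $x\in D_i$, $x\in H_i$, $x\in L$ and $x=y$, with $x,y$ among the variables. There are finitely many *premises*, each of one of the forms
$$H_i=H_j,\qquad H_i=L,\qquad X_1\cap\dots\cap X_q\subseteq H_i,$$
where $q\ge1$ and every $X$ is $L$, or is $D_j$ or $H_j$ with $j\ge i$. Thus a premise says that a conjecture is repeated, is correct, or covers something that does not precede it.

A restriction is *local* if it is delayable and there is a set of rules, possibly infinite, such that $(p,T)$ satisfies the restriction exactly when all its patterns satisfy these rules.

By using separate variables, $\psi$ can express any disjunction of inclusions and equations between Boolean combinations of the sets. In particular, assumptions like $H_i\ne H_j$ can be moved into $\psi$. Conditions on weakly increasing positions split into finitely many rules. So all restrictions in the table are given by rules, and all but $\mathbf{Cons}$ are local. Also local are the other dual forms of monotonicity, bounds on the number of semantic mind changes, and the bans on returns mentioned in the introduction.

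Our new restriction, *wariness*, demands for all $i\le j\le l$ that
$$\mathbf{Wary}:\qquad (D_j\subseteq H_i\ \wedge\ H_j\ne H_i)\ \Rightarrow\ H_i\cap H_l\subseteq D_l .$$
This condition stays true when the data sets are enlarged, so $\mathbf{Wary}$ is delayable and hence local. We put
$$\mathbf{NF}=\mathbf{Cons}\cap\mathbf{WMon}^d\cap\mathbf{Wary}.$$

A restriction $\delta$ *suffices* for a collection $\mathfrak C$ of classes if $\mathfrak C\subseteq[\mathbf{TxtG}\delta\mathbf{Bc}]$. A restriction $\nu$ is a *strongest normal form* for $\mathfrak C$ if it suffices for $\mathfrak C$ and $\nu\cap\mathbf{Bc}\subseteq\delta$ holds for every local $\delta$ that suffices for $\mathfrak C$.

**Theorem 1** *$\mathbf{NF}$ is a strongest normal form for $[\mathbf{TxtGBc}]$. Moreover, there is a class $\mathcal L^*\in[\mathbf{TxtGBc}]$ such that the following are equivalent for every local restriction $\delta$.*

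*(i) $[\mathbf{TxtG}\delta\mathbf{Bc}]=[\mathbf{TxtGBc}]$.*

*(ii) $\mathcal L^*\in[\mathbf{TxtG}\delta\mathbf{Bc}]$.*

*(iii) $\mathbf{NF}\cap\mathbf{Bc}\subseteq\delta$.*

Condition (iii) mentions neither learners nor computability. We prove the theorem in Sections 4 and 5, after two observations on patterns.

### 3.1. Normal Patterns

A pattern of length $k$ is *normal* if $H_k=L$ and the three conditions of $\mathbf{NF}$ hold for its indices.

A pattern *splits into blocks* if $H_k=L$ and $\{1,\dots,k\}$ is partitioned into intervals $[a,b]$, each with an index $c\in[a,b]$, such that

- for $j\ge a$, we have $D_j\subseteq H_a$ if and only if $j\le b$;
- $H_j=H_a$ for $a\le j\le c$, and $H_j=D_j$ for $c<j\le b$;
- if $c<b$, then $H_{c+1}\ne H_a$.

A block is *steady* if $c=b$ and *broken* otherwise. In such a pattern $D_j\subseteq H_j$ for all $j$. Also, if $i\le j$ and $D_j\subseteq H_i$, then $i$ and $j$ share a block and $H_j\subseteq H_i$.

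**Lemma 2** *Every normal pattern splits into blocks.*

**Proof** Let $a$ be the least index not yet covered. Take the largest $b$ with $D_b\subseteq H_a$; consistency gives $b\ge a$. Take the largest $c\le b$ with $H_a=\dots=H_c$. For $c<j\le b$, dual weak monotonicity gives $H_j\subseteq H_a$. Wariness for $a\le c+1\le j$ gives $H_a\cap H_j\subseteq D_j$. So $H_j=D_j$. ■

**Lemma 3** *Let $P$ split into blocks. Let $P'$ be a pattern of the same length $k$ with $H'_k=L'$ and $D'_j\subseteq H'_j$ for all $j$. Suppose that, for all $i\le j$,*
$$H_j\subseteq H_i\Rightarrow H'_j\subseteq H'_i\qquad\text{and}\qquad H_j=H_i\Rightarrow H'_j=H'_i .$$
*Then every premise true in $P$ is true in $P'$.*

**Proof** Read $L$ as $H_k$. Equations are preserved by assumption. Suppose $X_1\cap\dots\cap X_q\subseteq H_i$, and let $j\ge i$ be the least index on the left. Every set on the left contains $D_j$. Hence $D_j\subseteq H_i$, and so $H_j\subseteq H_i$. In $P'$ the left side is contained in $H'_j\subseteq H'_i$. ■

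## 4. Wary Learners

In this section we show that the three axioms cost no learning power.

**Theorem 4** *Every $\mathcal L\in[\mathbf{TxtGBc}]$ is $\mathbf{Bc}$-learned by a learner that satisfies $\mathbf{NF}$ on all texts.*

Fix $\mathcal L$. We start from a form of the result of Carlucci et al. (2006) that $\mathbf{Bc}$-learners can be made partially set-driven. The appendix contains a proof.

**Lemma 5** *There are uniformly c.e. sets $K(D,t)$, for finite $D$ and $t\in\mathbb N$, with the following property. For each $L\in\mathcal L$ there are a finite $E\subseteq L$ and a number $t_0$ such that $K(D,t)=L$ whenever $E\subseteq D\subseteq L$ and $t\ge t_0$.*

Next we build candidate conjectures that grow only while $K$ keeps confirming them. Such verification is a familiar device (see Doskoč and Kötzing, 2020). Our use of initial segments resembles the set-driven constructions of Doskoč and Kötzing (2021).

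For a binary string $u$, let $F_u=\{x<|u|\mid u(x)=1\}$. A set $X$ *extends* $u$ if $X\cap[0,|u|)=F_u$.

**Lemma 6** *There are uniformly computable finite sets $V_u^0\subseteq V_u^1\subseteq\cdots$ with union $V_u$, and a decidable predicate "$u$ is active at stage $s$" for $s\ge1$, such that:*

*(a) $V_u^s$ extends $u$, and $V_u^s=V_u^{s-1}$ unless $u$ is active at $s$.*

*(b) If $u$ is active at $s$, $u\sqsubseteq v$ and $F_v\subseteq V_u^s$, then $V_v^{s-1}\subseteq V_u^s$.*

*(c) If $u$ is active infinitely often, $L\in\mathcal L$ and $F_u\subseteq L\subseteq V_u$, then $V_u=L$.*

*(d) Every infinite $L\in\mathcal L$ extends some $u$ with $V_u=L$.*

**Proof** For finite $F$, let $\mathrm{Cl}^s(F)$ be the least set $B\supseteq F$ such that $K^s(D,|D|)\subseteq B$ whenever $F\subseteq D\subseteq B$. This set lies in $F\cup[0,s]$, can be computed, and is non-decreasing in $s$. By minimality,
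$$F\subseteq F'\subseteq\mathrm{Cl}^s(F)\ \Rightarrow\ \mathrm{Cl}^s(F')\subseteq\mathrm{Cl}^s(F).\tag{1}$$

Let $V_u^0=F_u$. For $s\ge1$, let $q$ be the number of earlier stages at which $u$ was active. Call $u$ active at $s$ if $\mathrm{Cl}^s(F_u)$ extends $u$ and
$$V_u^{s-1}\subseteq K^s(D,|u|+q)\quad\text{for all }D\text{ with }F_u\subseteq D\subseteq V_u^{s-1}.$$
In this case let $V_u^s=\mathrm{Cl}^s(F_u)$, and otherwise let $V_u^s=V_u^{s-1}$.

Part (a) is immediate. Part (b) follows from $V_v^{s-1}\subseteq\mathrm{Cl}^s(F_v)$ and (1). For the other two parts take $E$ and $t_0$ for $L$ from Lemma 5.

For (c), let $x\in V_u$ and $D=E\cup F_u$. At a sufficiently late active stage $s$ we have $D\cup\{x\}\subseteq V_u^{s-1}$ and $q\ge t_0$. Thus $x\in K(D,|u|+q)=L$.

For (d), choose $u$ extended by $L$ with $E\subseteq F_u$ and $|F_u|\ge t_0$. Then $K(D,|D|)=K(D,|u|+q)=L$ for all $q$ and all finite $D$ between $F_u$ and $L$. So each $\mathrm{Cl}^s(F_u)$ lies in $L$ and extends $u$, and the test for activity always succeeds eventually. Hence $u$ is active infinitely often, and $V_u\supseteq K(F_u,|F_u|)=L$. ■

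For finite $D$, let $u(D)$ be the shortest string $u$ that $D$ extends and that satisfies $D\subseteq V_u$. It exists because $D=F_u$ for long $u$ extended by $D$. Put $C(D)=V_{u(D)}$. Call a pair $(D,t)$ *released* if $u(D)$ is active at some stage after $t$.

**Lemma 7**

*(i) $C(D)$ is the union of uniformly computable finite sets $C^0(D)\subseteq C^1(D)\subseteq\cdots$.*

*(ii) If $D\subseteq D'\subseteq C(D)$, then $u(D')=u(D)$.*

*(iii) The set of released pairs is c.e. If $(D,t)$ is not released, then $C(D)=C^t(D)$.*

*(iv) On a text for $L\in\mathcal L$, either almost all $(D_n,n)$ are released and have $C(D_n)=L$, or $L$ is finite and almost all $(D_n,n)$ are not released.*

**Proof** Define $u_s(D)$ like $u(D)$, with $V_u^s$ in place of $V_u$, and let $C^s(D)=V^s_{u_s(D)}$. The strings $u_s(D)$ can only get shorter, and they converge to $u(D)$.

Suppose $u=u_s(D)$ differs from $v=u_{s-1}(D)$. Then $V_u$ grew at stage $s$, so $u$ is active at $s$. As $F_v\subseteq D\subseteq V_u^s$, Lemma 6(b) gives $C^{s-1}(D)\subseteq C^s(D)$. This inclusion is trivial if $u=v$, so (i) holds.

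For (ii), both $D$ and $C(D)$ extend $u(D)$, and so does $D'$. For a proper prefix $v$ of $u(D)$ we have $D\not\subseteq V_v$, hence $D'\not\subseteq V_v$.

For (iii), we saw that whenever $u_s(D)$ changes, its new value is active. Therefore $(D,t)$ is released if and only if there is an $s>t$ such that $u_s(D)$ is active at $s$. This condition is c.e. If it fails, then neither $u_s(D)$ nor $C^s(D)$ changes after stage $t$.

For (iv), let $u$ be the shortest string extended by $L$ with $L\subseteq V_u$. For infinite $L$ it exists by Lemma 6(d). Then $u(D_n)=u$ for almost all $n$. If $u$ is active infinitely often, Lemma 6(c) gives the first alternative. Otherwise $V_u$ is finite, and the second alternative holds. ■

**Proof of Theorem 4** On a given text, call position $j$ released if $(D_j,j)$ is. Let $Z_n$ be the union of the sets $C(D_j)$ over all unreleased $j\le n$. The learner conjectures
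$$H_n=D_n\cup\big(C(D_n)\setminus Z_n\big).$$
By Lemma 7(iii), $x\notin Z_n$ holds if and only if every $j\le n$ is released or satisfies $x\notin C^j(D_j)$. This is a c.e. condition, so an index for $H_n$ can be computed from $T[n]$. The learner is clearly consistent.

Let $i\le j$ and $D_j\subseteq H_i$. Since $H_i\subseteq C(D_i)$, Lemma 7(ii) gives $u(D_i)=\dots=u(D_j)$. With $Z_i\subseteq Z_j$ we get $H_j\subseteq H_i$, which is $\mathbf{WMon}^d$.

Suppose in addition that $H_j\neq H_i$. If $j$ were released, all positions in $[i,j]$ would be. Then $Z_j=Z_i$ and $H_j\supseteq H_i$, a contradiction. So $j$ is not released, and $H_i\subseteq C(D_j)\subseteq Z_l$ for all $l\ge j$. Hence $H_i\cap H_l\subseteq D_l$, which is $\mathbf{Wary}$.

Finally, consider a text for $L\in\mathcal L$. In the first case of Lemma 7(iv), $Z_n$ is eventually a fixed finite set. Its elements from $L$ eventually appear in the data, so $H_n=L$ for almost all $n$. In the second case $H_n=D_n=L$ for almost all $n$. ■

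**Proposition 8** *A learner that satisfies $\mathbf{NF}$ on all texts is strongly locking.*

**Proof** Take a text for a language $L$ that it learns. If $L$ is finite, some $i$ has $D_i=H_i=L$, and $T[i]$ is locking by $\mathbf{Cons}$ and $\mathbf{WMon}^d$. If $L$ is infinite, take any $i$ with $H_i=L$. Suppose an extension of $T[i]$ within $L$ gives $H_j\ne L$. Continue it until $H_l=L$. Wariness yields $L\subseteq D_l$, which is impossible. ■

## 5. Necessary Behavior

Say that the odd number $2e+1$ *names* $W_e$. For a set $X$ with finitely many odd elements, let $N(X)$ be the set named by the largest one, or $\emptyset$ if there is none. Let $\mathcal L^*$ consist of all sets $X\subseteq\mathbb N\setminus\{0\}$ with finitely many odd elements such that
$$X=N(X),\qquad\text{or}\qquad X\text{ and }N(X)\text{ are both finite.}$$
This class is $\mathbf{Bc}$-learnable. At position $n$, enumerate $D_n$, and also enumerate $N(D_n)$ if it has more than $n$ elements.

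The next theorem says that a learner for $\mathcal L^*$ displays every normal pattern.

**Theorem 9** *Let $h$ $\mathbf{Bc}$-learn $\mathcal L^*$, let $P$ be a normal pattern and let $S\subseteq\mathbb N$ be finite. Then there are a text $T$ for a member of $\mathcal L^*$, a delay $p$ of the hypotheses of $h$ on $T$, a pattern $P'$ of $(p,T)$ of the same length as $P$, and an injection $x\mapsto x'$ on $S$ such that:*

*(a) every premise true in $P$ is true in $P'$;*

*(b) each $x\in S$ lies in a set of $P$ if and only if $x'$ lies in the corresponding set of $P'$.*

For broken blocks we need $h$ to generalize to a finite set that we control. The following lemma adapts the diagonalization idea of Fulk et al. (1994): stop enumerating a language when the learner generalizes, and resume if its conjecture leaves the language.

**Lemma 10** *Let $h$ $\mathbf{Bc}$-learn $\mathcal L^*$, let $\sigma\in\mathrm{Seq}(\mathbb N\setminus\{0\})$, and let $A_0,\dots,A_q$ be infinite decidable sets of positive even numbers. Then there are $\tau\sqsupseteq\sigma$ and an odd number $z$, larger than all numbers in $\sigma$ and naming a finite set, such that $B=W_{h(\tau)}$ is finite,*
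$$z\in\mathrm{content}(\tau)\subseteq B\subseteq\mathrm{content}(\sigma)\cup\{z\}\cup A_0\cup\dots\cup A_q,$$
*and $B\setminus\mathrm{content}(\tau)$ meets every $A_i$.*

**Proof** Given $e$, let $z=2e+1$ and $\rho_0=\sigma\diamond z$. Call $\tau$ *good at stage $s$* if $\rho_0\sqsubseteq\tau\sqsubseteq\rho_s$,
$$\mathrm{content}(\tau)\subseteq W^s_{h(\tau)}\subseteq\mathrm{content}(\rho_s),$$
and $W^s_{h(\tau)}\setminus\mathrm{content}(\tau)$ meets every $A_i$. If some $\tau$ is good at $s$, let $\rho_{s+1}=\rho_s$. Otherwise obtain $\rho_{s+1}$ by appending the least element above $s$ of each $A_i$. By the Recursion Theorem, choose $e$ such that $z$ exceeds all numbers in $\sigma$ and $W_e=\bigcup_s\mathrm{content}(\rho_s)$.

Suppose that $\rho_s$ grows infinitely often. Then $\bigcup_s\rho_s$ is a text for $W_e\in\mathcal L^*$, so one of its prefixes $\tau\sqsupseteq\rho_0$ has $W_{h(\tau)}=W_e$. Numbers appended at stage $s$ or later exceed $s$. Thus $W^s_{h(\tau)}\subseteq\mathrm{content}(\rho_s)$ for all $s$. Moreover, $W_e$ meets every $A_i$ in an infinite set. So $\tau$ is good at almost all stages, a contradiction.

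Hence $\rho_s$ is eventually constant, $W_e$ is finite, and some $\tau$ is good at infinitely many stages. This $\tau$ is as required. ■

**Proof of Theorem 9** Split $P$ into blocks by Lemma 2. We build a sequence $\sigma$, initially empty, one block at a time, and mark positions $n_1<\dots<n_k$ on it.

Choose pairwise disjoint infinite decidable sets $A$ and $A_x$, for $x\in S$, of positive even numbers. The *pool* $A_x$ holds the remaining candidates for $x'$ and only shrinks. To *show* $x$ means to shrink its pool to one element and append that element to $\sigma$. We maintain two invariants.

(I1) The pool of an $x$ not yet shown is disjoint from $\mathrm{content}(\sigma)$.

(I2) At the start of a block, the pool of $x$ is infinite and decidable, unless $x$ has been shown or lies in the first conjecture of an earlier broken block.

*Opening a block $[a,b]$.* Append a pause and show all $x\in S\cap D_a$. Let $S_a=S\cap(H_a\setminus D_a)$. If an earlier broken block starts at $a'$, wariness gives $H_{a'}\cap H_a\subseteq D_a$. So by (I2) all members of $S_a$ have infinite pools. Put
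$$U=\mathrm{content}(\sigma)\cup A\cup\bigcup_{x\in S_a}A_x .$$
This set contains the pools of all $x\in S\cap H_a$. By (I1) it is disjoint from the other pools.

*Case 1: the block is steady.* If $a>1$ and $H_{a-1}\subseteq H_a$, add the set $H'_{a-1}$ constructed in the previous block to $U$. That set meets only pools of members of $H_{a-1}$, so the statement about pools remains true. (This addition is needed only in Section 7.)

$U$ is infinite and c.e., omits $0$, and has finitely many odd elements. By the Recursion Theorem, some odd $z$ larger than all of these names $B=U\cup\{z\}$. Then $B\in\mathcal L^*$, so we can extend $\sigma$ within $B$ until $W_{h(\sigma)}=B$. Remove $\mathrm{content}(\sigma)$ from the pools of all $x\in S_a$.

*Case 2: the block is broken.* Apply Lemma 10 to $\sigma$, the set $A$ and the pools of the members of $S_a$. This gives $\tau$, $z$ and $B$. Replace $\sigma$ by $\tau$. Shrink the pool of each $x\in S_a$ to one element of $B\setminus\mathrm{content}(\tau)$.

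In both cases $\mathrm{content}(\sigma)\subseteq B=W_{h(\sigma)}$, and (I1) holds. The set $B$ contains the pools of all $x\in S\cap H_a$ and is disjoint from the other pools. Put $n_a=|\sigma|$ and $H'_a=\dots=H'_c=B$.

*Completing the block.* For $j=a+1,\dots,b$, do the following.

1. Append a pause and show all $x\in S\cap D_j$. As $D_j\subseteq H_a$, the content stays within $B$.
2. If $j>c$ and $D_j=H_a$, append all of the finite set $B$. This respects (I1), because every $x$ whose pool meets $B$ has been shown.
3. If $j>c$, let $H'_j=\mathrm{content}(\sigma)$. Its largest odd element is $z$, which names a finite set, so $H'_j\in\mathcal L^*$. Append pauses until $W_{h(\sigma)}=H'_j$.
4. Put $n_j=|\sigma|$.

A pool becomes finite only by showing or in Case 2, so (I2) is maintained.

*The text and the delay.* After the last block, $H'_k$ belongs to $\mathcal L^*$ and contains $\mathrm{content}(\sigma)$. Continue $\sigma$ to a text $T$ for $L'=H'_k$. Let $r(n)=n_a$ if $n_a\le n\le n_c$ for some block, and let $r(n)=n$ otherwise. Then $p(n)=h(T[r(n)])$ is a delay with $W_{p(n_j)}=H'_j$ for all $j$. Let $P'$ be its pattern at $n_1,\dots,n_k$, and pick $x'$ from the final pool of $x$.

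By (I1), $x'\in D'_j$ holds exactly when $x$ was shown by position $n_j$, that is, when $x\in D_j$. In each block, $x'\in B$ holds exactly when $x\in H_a$. Every conjecture and the target are of one of these two kinds, so (b) follows.

For (a) we check the hypothesis of Lemma 3. Let $i\le j$ and $H_j\subseteq H_i$, so that $i$ and $j$ share a block. If $i\le c$, then $H'_j\subseteq B=H'_i$. If moreover $H_j=H_i$, then either $j\le c$ or step 2 applies at $j$, so $H'_j=B$. If $i>c$, then $D_j=D_i$. No new number is appended between $n_i$ and $n_j$, so $H'_j=H'_i$. ■

A *normal counterexample* to a rule of length $k$ is a normal pattern of length $k+1$ that violates the rule once $D_{k+1}$ and $H_{k+1}$ are deleted.

**Proof of Theorem 1** Clearly (i) implies (ii), and (iii) implies (i) by Theorem 4. Assume (ii), witnessed by a learner $h$.

Suppose a rule of $\delta$ has a normal counterexample $P$, in which $\psi$ fails for $x_1,\dots,x_m$. Apply Theorem 9 with $S=\{x_1,\dots,x_m\}$. The premises hold in $P'$, and $\psi$ fails there for $x'_1,\dots,x'_m$. So $(p,T)$ violates $\delta$. This is impossible, because $h$ satisfies $\delta$ on $T$ and $\delta$ is delayable.

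Hence no rule of $\delta$ has a normal counterexample. If a pair in $\mathbf{NF}\cap\mathbf{Bc}$ violated such a rule, adding a later position with a correct conjecture would produce one. This proves (iii). Together with Theorem 4, it also shows that $\mathbf{NF}$ is a strongest normal form. ■

**Corollary 11** *Every $\mathcal L\in[\mathbf{TxtGBc}]$ has a consistent, strongly locking learner that satisfies, on all texts for members of $\mathcal L$, every local restriction that suffices for $[\mathbf{TxtGBc}]$.*

The proof of Theorem 1 shows that a local restriction loses learning power exactly when one of its rules has a normal counterexample. For instance, let
$$D_1=D_2=H_2=\{0\},\qquad H_1=D_3=H_3=\{0,1\},\qquad D_4=H_4=L .$$
With $L=\{0,1\}$, this shows that U-shapes are necessary. With $L=\{0,1,2\}$, it shows that returns to wrong conjectures are necessary.

Conversely, if $i<j<l$ and $H_i=H_l\ne H_j$, then $\mathbf{Cons}$ and $\mathbf{Wary}$ give $H_i=D_l$. So a learner needs to return to a conjecture only when that conjecture equals the data.

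**Corollary 12** *Given finitely many rules that define a delayable restriction $\delta$, with their lengths in unary, deciding whether $[\mathbf{TxtG}\delta\mathbf{Bc}]=[\mathbf{TxtGBc}]$ is coNP-complete.*

## 6. Partial Set-Drivenness

The learner of Theorem 4 uses the order of the data to remember what it has given up. This cannot be avoided.

**Theorem 13** $[\mathbf{TxtPsdWaryBc}]\subset[\mathbf{TxtPsdBc}]=[\mathbf{TxtGWaryBc}]$.

**Proof** Both collections on the right equal $[\mathbf{TxtGBc}]$, by Lemma 5 and Theorem 4. The class $\mathcal L^*\cup\{\mathbb N\}$ is $\mathbf{Bc}$-learnable, since only $\mathbb N$ contains $0$. Suppose it has a wary $\mathbf{Psd}$-learner $h$.

Let $\rho$ be locking for $h$ on $\mathbb N$. Apply Lemma 10 to the empty sequence and the set $A_0$ of positive even numbers not in $\rho$. We get $\tau$, $B$ and some $x\in B$ that occurs in neither $\tau$ nor $\rho$. Since $\mathrm{content}(\tau)\in\mathcal L^*$, appending pauses to $\tau$ gives a sequence $\tau'$ on which $h$ conjectures $\mathrm{content}(\tau)\subset B$.

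Now $h(\tau'\diamond\rho)=h(\rho\diamond\tau')$ is an index for $\mathbb N$. This conjecture contains the unseen element $x$ of $B$. So $h$ is not wary on texts for $\mathbb N$ that begin with $\tau'\diamond\rho$. ■

The conflict arises only for rules that look inside the conjectures. Call a rule *simple* if its conclusion is a disjunction of inclusions and equations, each between two sets of the pattern.

**Theorem 14** *Let $\delta$ be a local restriction given by simple rules. If $\delta$ suffices for $[\mathbf{TxtGBc}]$, then $[\mathbf{TxtPsdCons}\,\delta\,\mathbf{Bc}]=[\mathbf{TxtGBc}]$.*

By Theorem 5 of Kötzing et al. (2017), these learners can also be made strongly locking. So all three normal forms of that paper can be added to any such $\delta$.

## 7. Other Learning Criteria

We now ask the same question for the classes learnable under a restriction. Five of our restrictions have the same $\mathbf{Bc}$-learning power: $\mathbf{SemConv}$, $\mathbf{SemWb}$, $\mathbf{WMon}$, $\mathbf{Caut}$ and $\mathbf{Caut_{Tar}}$ (Kötzing et al., 2017; Doskoč and Kötzing, 2020, 2022). Theorem 1 covers $\mathbf{Cons}$ and $\mathbf{WMon}^d$. The next two theorems therefore settle all restrictions in the table of Section 2.

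**Theorem 15**

*(i) $\mathbf{Cons}\cap\mathbf{SemConv}$ is a strongest normal form for $[\mathbf{TxtGSemConvBc}]$, and also for the collection of all $\mathbf{Bc}$-learnable classes of infinite languages.*

*(ii) $\mathbf{Cons}\cap\mathbf{SemConv}\cap\mathbf{SMon}$ is a strongest normal form for $[\mathbf{TxtGSMonBc}]$.*

That these restrictions suffice is close to earlier work, including Gao et al. (2013) on infinite languages and Kötzing and Schirneck (2016) on $\mathbf{SMon}$. Our contribution is that nothing stronger does.

**Proof** (i) Semantically conservative learners can be made consistent (Kötzing et al., 2017, Theorem 8). For a class of infinite languages, conjecture $C(D_n)$. This learner is consistent, semantically conservative by Lemma 7(ii), and successful by Lemma 7(iv).

In particular, the class of infinite members of $\mathcal L^*$ belongs to both collections. Suppose a pair in $\mathbf{Cons}\cap\mathbf{SemConv}\cap\mathbf{Bc}$ violates a local $\delta$. It yields a normal counterexample in which all blocks are steady. For such a pattern, the proof of Theorem 9 only needs $h$ to learn the infinite members of $\mathcal L^*$. As in the proof of Theorem 1, this class is then not in $[\mathbf{TxtG}\delta\mathbf{Bc}]$.

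(ii) Let $h$ learn a class strongly monotonically. Then $W_{h(\sigma)}\subseteq L$ for all $L$ in the class and all $\sigma\in\mathrm{Seq}(L)$. On data $D$, conjecture the least $X\supseteq D$ that contains $W_{h(\sigma)}$ for all $\sigma\in\mathrm{Seq}(X)$. This set is c.e. uniformly in $D$. It lies within the target and eventually equals it. Since it is given by a closure operator, the learner satisfies $\mathbf{Cons}$, $\mathbf{SMon}$ and $\mathbf{SemConv}$.

Conversely, consider the class of infinite $X\in\mathcal L^*$ all of whose odd elements name subsets of $X$. It is learned strongly monotonically by conjecturing the union of all sets named in the data. A counterexample now has steady blocks and $H_1\subseteq H_2\subseteq\cdots$. In the proof of Theorem 9, each set $B$ then contains the previous one. Its odd elements name $B$ and the earlier such sets. So every $B$ belongs to our class, and we conclude as in (i). ■

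Steady blocks do not use that $h$ is computable. So if a local restriction loses power on classes of infinite languages, it does so for information-theoretic reasons.

**Theorem 16** *For $\gamma\in\{\mathbf{Mon},\mathbf{Dec},\mathbf{NU}\}$, the collection $[\mathbf{TxtG}\gamma\mathbf{Bc}]$ has no strongest normal form.*

Both $\gamma$ and $\mathbf{Wary}$ are local and suffice for this collection. If it had a strongest normal form, their conjunction would suffice as well. As $\mathbf{Dec}\subseteq\mathbf{NU}$, the theorem follows from the next lemma.

**Lemma 17** $[\mathbf{TxtGMonEx}]\not\subseteq[\mathbf{TxtGMonWaryBc}]$ *and* $[\mathbf{TxtGDecEx}]\not\subseteq[\mathbf{TxtGNUWaryBc}]$.

**Proof** Fix a computable pairing bijection and let $C_e=\{\langle e,i\rangle\mid i\in\mathbb N\}$. Let the numbers $e\ge1$ code the pairs $(h,\sigma)$ of a program and a finite sequence. Put $R=C_0$ for the first claim and $R=\emptyset$ for the second.

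For each $e\geq1$, search for a sequence $\tau\in\mathrm{Seq}(R\cup C_e)$ containing $\langle e,0\rangle$ and $\langle e,1\rangle$, and for a number $y\in C_e\setminus\mathrm{content}(\tau)$, such that
$$\mathrm{content}(\tau)\cup\{y\}\subseteq W_{h(\sigma\diamond\tau)} .$$
If the search succeeds, say that $e$ *halts*, call its results $\tau_e$ and $y_e$, and let $F_e=\mathrm{content}(\tau_e)\cap C_e$. The search does succeed if $\sigma\in\mathrm{Seq}(R)$ and $h$ learns $R\cup C_e$.

*First claim.* The class contains $C_0$, the sets $C_0\cup C_e$ for non-halting $e$, and the sets $C_0\cup F_e$ for halting $e$. A monotone $\mathbf{Ex}$-learner conjectures $C_0$ until an element of another $C_e$ appears. It then conjectures $C_0\cup C_e$, and switches to $C_0\cup F_e$ if $e$ halts.

Suppose $h$ is a monotone and wary learner for this class. Take $\sigma\in\mathrm{Seq}(C_0)$ with $W_{h(\sigma)}=C_0$. The code $e$ of $(h,\sigma)$ must halt. Consider a text for $L=C_0\cup F_e$ that starts with $\sigma\diamond\tau_e$. By monotonicity, the conjecture on this prefix contains $C_0$, so it properly contains $L$. At a later position $j$ with $H_j=L$, wariness gives $L\subseteq D_j$. But $L$ is infinite.

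*Second claim.* Let $Q=\{\langle e,0\rangle\mid e\in\mathbb N\}$. For halting $e$, put
$$X_e=F_e\cup Q,\qquad Y_e=F_e\cup\big(\mathbb N\setminus(Q\cup\{y_e\})\big).$$
The class contains $C_e$ for non-halting $e\ge1$. For halting $e$ it contains $F_e$, $X_e$, $Y_e$ and all finite supersets of $F_e\cup\{y_e\}$.

At position $n$, call $e$ *known* if it halts within $n$ steps. Our learner conjectures, using canonical indices,

- $C_e$, if $e\ge1$ is not known and $\emptyset\ne D_n\subseteq C_e$;
- $F_e$, if $e$ is known and $D_n=F_e$;
- $X_e$, if $e$ is known and $F_e\subset D_n\subseteq X_e$;
- $Y_e$, if $e$ is known and $F_e\subset D_n\subseteq Y_e$;
- $D_n$, if $F_e\cup\{y_e\}\subseteq D_n$ for some known $e$.

Otherwise it repeats its last conjecture, initially $\emptyset$. The sets $X_e$ and $Y_e$ intersect in $F_e$, omit $y_e$, and contain no $F_{e'}$ with $e'\ne e$. So at most one conjecture is prescribed at each position. The positions at which a given set is prescribed form an interval, so the learner is decisive. It clearly $\mathbf{Ex}$-learns the class.

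Suppose $h$ is a non-U-shaped and wary learner for this class. The code $e$ of $h$ with the empty sequence must halt. Let $B=W_{h(\tau_e)}\supseteq F_e\cup\{y_e\}$. Append pauses to $\tau_e$ until $h$ conjectures $F_e$, and call the result $\tau'$.

Continuing $\tau'$ to texts for $X_e$ and for $Y_e$, wariness shows that $B\cap X_e$ and $B\cap Y_e$ are finite. Since $X_e\cup Y_e=\mathbb N\setminus\{y_e\}$, the set $B$ is finite and so belongs to the class. On a text for $B$ starting with $\tau'$, the learner conjectures $B$, then $F_e$, and later $B$ again. This violates $\mathbf{NU}$. ■

Finally, Theorem 1 depends on convergence being semantic. Baliga et al. (2008) showed $[\mathbf{TxtGNUEx}]=[\mathbf{TxtGEx}]$. With the next theorem, explanatory learning has two local normal forms that cannot be combined, and hence no strongest one.

**Theorem 18** $[\mathbf{TxtGNUWaryEx}]\subset[\mathbf{TxtGWaryEx}]=[\mathbf{TxtGEx}]$.

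## 8. Conclusion and Future Work

Three axioms describe which local restrictions a behaviorally correct learner can observe for free. For any new local restriction, the question is now a matter of checking finite patterns. Analogous results hold for conservative and strongly monotone learning. They fail for monotone, decisive and non-U-shaped learning, and for syntactic convergence.

Our rules do not allow the premise that a conjecture is contained in a *later* set. None of the restrictions in Section 2 needs it, and we do not claim that the axioms stay complete when it is allowed. Finding the right axioms for that case, or for partially set-driven learners beyond simple rules, is a natural next step. For $\mathbf{Mon}$, $\mathbf{Dec}$ and $\mathbf{NU}$, one may also ask for a description of the local restrictions that can be added while keeping the restriction itself.

## Appendix A. Omitted Proofs

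### A.1. Proofs of Section 4

**Proof of Lemma 5** Let $h$ $\mathbf{Bc}$-learn $\mathcal L$, and let $\sigma_0,\sigma_1,\dots$ effectively list all finite sequences. Given $(D,t)$, let $a$ and $b$ range over the indices of sequences in $\mathrm{Seq}(D)$, and let $\tau$ range over $\mathrm{Seq}(D)$. Put
$$I_a=\bigcap_{|\tau|\le t}W_{h(\sigma_a\diamond\tau)},\qquad U_b=\bigcup_{\tau}W_{h(\sigma_b\diamond\tau)},\qquad K(D,t)=\bigcup_a\Big(I_a\cap\bigcap_{b<a}U_b\Big).$$
All intersections are finite, so these sets are uniformly c.e.

Let $\sigma_c$ be locking for $h$ on $L\in\mathcal L$. For each $b\le c$ with $\sigma_b\in\mathrm{Seq}(L)$, fix a locking extension $\sigma_b\diamond\tau_b$. Let $E$ be the union of the contents of these extensions, and let $t_0$ be the largest $|\tau_b|$.

Suppose $E\subseteq D\subseteq L$ and $t\ge t_0$. Then $I_b\subseteq L\subseteq U_b$ for $b<c$, and $I_c=U_c=L$. So the term for $a=c$ equals $L$. A term with $a<c$ lies in $I_a\subseteq L$, and a term with $a>c$ lies in $U_c=L$. ■

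### A.2. Proofs of Section 5

**Proof of Corollary 12** The two collections differ exactly when some rule has a normal counterexample. Given one, let $S$ contain the values falsifying $\psi$ and one witness for each failed inclusion between two sets of the pattern. Intersecting all sets with $S$ preserves normality, the premises and the failure of $\psi$. So there is a counterexample on $m+O(k^2)$ elements. It can be guessed and checked in polynomial time, which places the problem in coNP.

For hardness, let $\phi$ be a propositional formula in $k$ variables. Consider the rule without premises
$$H_1=H_2\ \vee\ \dots\ \vee\ H_{k-1}=H_k\ \vee\ \forall x\colon\phi(x\in H_1,\dots,x\in H_k).$$
It defines a delayable restriction, because it does not mention the data and holds whenever a delay identifies two positions. If $\phi$ is a tautology, the rule always holds. Otherwise take a falsifying assignment $v$, and let $D_i=\{1,\dots,i\}$. For $i\le k$, let $H_i=D_i\cup\{0\}$ if $v_i$ is true and $H_i=D_i$ otherwise. With $H_{k+1}=L=D_{k+1}$, this is a normal counterexample. ■

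### A.3. Proofs of Section 6

**Proof of Theorem 14** Fix $\mathcal L\in[\mathbf{TxtGBc}]$ and use the notation of Section 4. On input $(D,t)$, let $g$ conjecture $C(D)$ if $(D,t)$ is released, and $D$ otherwise. By Lemma 7, $g$ is a computable, consistent $\mathbf{Psd}$-learner for $\mathcal L$.

Suppose $g$ violates a rule of $\delta$ on a text for some $L\in\mathcal L$. Add a later position with a correct conjecture, and call the resulting pattern $P$. By Lemma 7(ii), all indices $j\ge a$ with $D_j\subseteq H_a$ have the same string $u(D_j)$. Among them, the released positions come first. So $P$ splits into blocks.

For each set $X$ of $P$, define
$$X'=\{2i\mid D_i\subseteq X\}\ \cup\ \{2a+1\mid a\text{ starts a block},\ X=H_a,\ \text{and }X\text{ equals no }D_i\}.$$
These sets form a pattern $P'$. Equations between sets of $P$, and inclusions of the form $D_i\subseteq Y$, carry over to $P'$. If $i\le j$ and $H_j\subseteq H_i$, then $H_j$ equals $H_i$ or $D_j$. So Lemma 3 applies, and the premises of the rule hold in $P'$.

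Conversely, $X'\subseteq Y'$ implies $X\subseteq Y$. If $X=D_i$, this follows from $2i\in Y'$. Otherwise $X'$ has an odd element, which forces $Y=X$. So the conclusion of the simple rule still fails in $P'$.

It follows from these two paragraphs that $P'$ has the same blocks as $P$, so it satisfies $\mathbf{Cons}$ and $\mathbf{WMon}^d$. For wariness, let $i\le j\le l$ with $D'_j\subseteq H'_i\ne H'_j$. Then $i$ and $j$ lie in one block $[a,b]$, and $j>c$. If $l\le b$, then $H'_l=D'_l$. If $l>b$, then $H'_i\subseteq D'_b\cup\{2a+1\}$ and $2a+1\notin H'_l$. In both cases $H'_i\cap H'_l\subseteq D'_l$.

Thus $P'$ is a normal counterexample, which contradicts the assumption that $\delta$ suffices. ■

### A.4. Proofs of Section 7

**Proof of Theorem 18** Strictness follows from Lemma 17 once the equality is shown. Let $h$ be an $\mathbf{Ex}$-learner, which can be assumed total (Kötzing and Palenta, 2016). We use the search for locking sequences of Blum and Blum (1975) and Fulk (1990).

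Say that $(X,t)$ *refutes* $\sigma$ if some $\tau\sqsupseteq\sigma$ in $\mathrm{Seq}(X)$ with $|\tau|\le t$ has $h(\tau)\ne h(\sigma)$. Call $s$ *safe* for $\sigma$ if $(W^s_{h(\sigma)},s)$ does not refute $\sigma$. Let $V_\sigma$ be the union of the sets $W^s_{h(\sigma)}$ over all safe $s$.

On a text, let $\sigma_0$ be empty and $m_0=0$. If $(D_n,n)$ does not refute $\sigma_{n-1}$, keep both values. Otherwise let $m_n=n$, and let $\sigma_n$ be the first sequence in $\mathrm{Seq}(D_n)$, in a fixed effective listing, that $(D_n,n)$ does not refute. Any sequence of length $n$ is unrefuted, so $\sigma_n$ exists. Output an index for
$$H_n=V_{\sigma_n}\setminus\big([0,m_n]\setminus D_n\big),$$
computed from $\sigma_n$ and the finite set $[0,m_n]\setminus D_n$.

If $h$ $\mathbf{Ex}$-learns the target $L$, then some sequence in $\mathrm{Seq}(L)$ is never refuted within $L$. Refuted sequences stay refuted, so $\sigma_n$ and $m_n$ converge, say to $\sigma$ and $m$. Since $\sigma$ is never refuted within $L$, we have $V_\sigma=W_{h(\sigma)}=L$. The removed set converges to $[0,m]\setminus L$. So the hypotheses converge to an index for $L$.

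For wariness, let $i\le j\le l$ and $D_j\subseteq H_i\ne H_j$. If no refutation occurred at a position in $(i,j]$, then $D_j\cap[0,m_i]\subseteq D_i$ would give $H_j=H_i$. So let $n\in(i,j]$ be the first position with a refutation. Then $(D_n,n)$ refutes $\sigma_i$.

As $D_n\subseteq V_{\sigma_i}$, some safe $s_1$ has $D_n\subseteq W^{s_1}_{h(\sigma_i)}$. If some $s\ge n$ were safe, then $\max(s,s_1)$ would be safe and would also yield a refutation. Hence $H_i\subseteq V_{\sigma_i}\subseteq[0,n]\subseteq[0,m_l]$, and so $H_i\cap H_l\subseteq D_l$. ■
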